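\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Op}{Op}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{Posterior effective rank and sequential integrated variance design: convergence rates for squared exponential, Mehler, and rational quadratic kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the convergence of Gaussian process surrogates whose noise-free experiments are chosen, singly or in batches, to minimize the integrated posterior variance (IVAR). We consider the Mehler kernel with Gaussian input measure, and the squared exponential and rational quadratic kernels on bounded domains in dimension $d\ge2$. First, we show that after \emph{any} $N$ experiments the posterior covariance has effective rank $O(N^{1-1/d})$. For the first two kernels, the bound is expressed through the degrees of polynomial interpolation on the design. Second, we deduce that greedy IVAR design converges at the rate $\exp(-cN^{1/d})$, for all batch sizes and all initial designs. The usual argument based on Mercer eigenvalues gives the exponent $1/(d+1)$. Finally, we compare with truncation of the eigenfunction expansion. For the Mehler kernel, and for the rational quadratic kernel when the input density is bounded below on a ball, greedy design needs only a constant multiple of the optimal number of linear measurements. For the squared exponential kernel under the same density condition, a logarithmic gap remains for small batches, while batches much larger than $N^{1-1/d}$ attain the optimal exponent, including its constant.
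\end{abstract}

\section{Introduction}

A surrogate for an expensive computational model must be built from few simulations, so its accuracy depends on where they are run. In Gaussian process (GP) regression, a standard way to choose these experiments is to minimize the integrated posterior variance (IVAR), also called the integrated mean squared error \cite{SWMW}. Optimizing all the points together is costly, and the budget is often unknown in advance. Points are therefore added sequentially. With one point per step this is the ALC rule of active learning \cite{Cohn}.

Gorodetsky and Marzouk \cite{GM} developed gradient-based batch versions of this procedure and compared them with pseudospectral approximation. For the comparison they used the Mehler kernel, whose eigenfunctions are Hermite polynomials. In their examples, greedy IVAR designs performed well, and on several test functions they outperformed an adaptive sparse grid. These experiments raise a basic question. Truncated polynomial expansions of analytic functions of $d$ variables converge like $\exp(-cN^{1/d})$ in the number of terms. Does a GP surrogate with greedily chosen experiments converge as fast?

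Our main contributions are an affirmative answer, for noise-free data and the kernels listed in Section~\ref{sec:kernels}, and the structural result behind it. We prove that for every design of size $N$, the posterior covariance has effective rank $O(N^{1-1/d})$. No spacing, conditioning, or optimality is assumed. The order $N^{1-1/d}$ is familiar from polynomial approximation: it is the number of basis functions in the first omitted degree of an $N$-term total-degree expansion. It follows that $O(N^{1-1/d})$ further greedy experiments halve the integrated variance of any design. Because the starting design is arbitrary, the result also applies to local optimization from random initial points, and to designs that are interrupted to re-estimate the kernel.

Greedy IVAR design is the continuous form of greedy column selection for the trace error of a Nystr\"om approximation. The closest guarantees are those of Altschuler et al.\ \cite{Alt}, which involve the conditioning of the optimal subset, and of Fornace and Lindsey \cite{FL}, which involve the spectrum. The one-step analysis of adaptive sampling \cite{DV,CETW} also applies. It gives the optimal order when the eigenvalues decay algebraically. For eigenvalues of size $\exp(-cj^{1/d})$, however, it gives only $\exp(-cN^{1/(d+1)})$; we recall the argument in Section~\ref{sec:rank}. We know of no better exponent in the literature for $d\ge2$. Consistency of related sequential strategies is proved in \cite{BBG}, and Zhu and Li \cite{ZL} obtain quasi-uniform IVAR designs by imposing a separation constraint.

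More is known for other selection rules. Sampling at the point of largest variance (ALM) inherits the rates of reduced basis methods \cite{VB,DPW,SH}. Sampling at random in proportion to the variance was recently shown to be nearly optimal by Epperly \cite{Epp}; see also \cite{DG}. Those results use the fact that the rule favors points of large variance. The IVAR gain is a quotient that can be large where the variance is tiny, so they do not cover IVAR design. Our proofs use a different property: the functions vanishing on a design form an ideal. The operator we construct is modeled on the defect operators of multivariable operator theory \cite{Arv,Guo}. Our bound on its trace is an analytic counterpart of the fact that an ideal of colength $N$ in a power series ring has $O(N^{1-1/d})$ generators \cite{Ber}. For rational quadratic kernels we use a commutator trace identity of the kind that appears in the Berger--Shaw theorem \cite{BS}.

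The paper has two parts. The first describes the setting (Section~\ref{sec:gp}), bounds the effective rank (Section~\ref{sec:rank}), and derives convergence rates (Section~\ref{sec:rates}). The second compares these rates with spectral approximation (Section~\ref{sec:compare}). The longer proofs are in the appendices.

\section{Gaussian process regression}\label{sec:gp}

Let $\mu$ be a probability measure on $\cX\subseteq\R^d$, and consider a zero-mean GP with continuous covariance kernel $K$. A design of size $N$ is a set $X\subset\cX$ of at most $N$ points. Observations are exact, so there is no nugget. Write $K(x,y)=\ip{\Phi_x}{\Phi_y}$ with features $\Phi_x$ in a Hilbert space. Let $Q$ be the orthogonal projection onto the span of $\{\Phi_x:x\in X\}$, and let $P=1-Q$. The posterior covariance, variance, and integrated variance are
\[
C_X(x,y)=\ip{P\Phi_x}{P\Phi_y},\qquad c_X(x)=C_X(x,x),\qquad V(X)=\int c_X\,d\mu .
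\]
If $f$ belongs to the reproducing kernel Hilbert space (RKHS) of $K$, then the posterior mean $m$ satisfies $|f-m|^2\le\|f\|_K^2\,c_X$ pointwise. Hence
\begin{equation}\label{eq:power}
\|f-m\|_{L^2_\mu}^2\le\|f\|_K^2\,V(X).
\end{equation}

Let $\lambda_1\ge\lambda_2\ge\cdots$ and $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of the integral operators on $L^2_\mu$ with kernels $K$ and $C_X$. The difference $K-C_X$ is positive semidefinite of rank at most $N$, so $\lambda_{j+N}\le\sigma_j\le\lambda_j$. In particular,
\begin{equation}\label{eq:tail}
V(X)\ge\tau_N:=\sum_{j>N}\lambda_j .
\end{equation}
Unsubscripted letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Kernels and input domains}\label{sec:kernels}

Let $\Pi_k$ be the space of polynomials in $d$ variables of total degree at most $k$, and put $D_k=\dim\Pi_k=\binom{k+d}{d}$. We treat three settings, each with a dimension exponent $s$.

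\medskip\noindent\textbf{(S) Squared exponential.} Here $K(x,y)=\exp(-|x-y|^2/2l^2)$, the set $\cX$ is bounded, and $\mu$ is arbitrary. We assume that for some $s\ge2$ and $C_0$,
\begin{equation}\label{eq:growth}
\dim(\Pi_k|_{\cX})\le C_0(k+1)^s\qquad(k\ge0).
\end{equation}
If $d\ge2$, every bounded set qualifies with $s=d$. A subset of an algebraic variety of dimension $s\ge2$, such as a sphere, qualifies with that dimension. The product periodic kernel $\exp(-2\sum_{i=1}^s\sin^2(\pi(x_i-y_i)/p)/l^2)$ is also covered, since it is the squared exponential kernel on the torus $(S^1)^s\subset\R^{2s}$.

\medskip\noindent\textbf{(M) Mehler.} Here $\cX=\R^d$, $s=d\ge1$, $\mu$ is the standard Gaussian measure, and
\[
K(x,y)=\sum_\alpha t^\alpha H_\alpha(x)H_\alpha(y)
=\prod_{i=1}^d\frac1{\sqrt{1-t_i^2}}\exp\Big(-\frac{t_i^2x_i^2-2t_ix_iy_i+t_i^2y_i^2}{2(1-t_i^2)}\Big),
\]
where $t\in(0,1)^d$ and the $H_\alpha$ are the orthonormal Hermite polynomials.

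\medskip\noindent\textbf{(R) Rational quadratic and related kernels.} Here $\cX$ is bounded, $s=d\ge2$, $\mu$ is arbitrary, and $K(x,y)=\int e^{i\xi\cdot(x-y)}\rho(\xi)\,d\xi$. The density $\rho$ is even, integrable, and bounded away from zero on compact sets. Outside some ball it equals $e^{-2\varphi}$, where $\varphi\in C^\infty(\R^d)$ is real and, with $\jb\xi=(1+|\xi|^2)^{1/2}$,
\begin{equation}\label{eq:phi}
|\partial^\alpha\varphi(\xi)|\le C_\alpha\jb\xi^{1-|\alpha|}\quad(|\alpha|\ge1),\qquad \liminf_{|\xi|\to\infty}|\nabla\varphi(\xi)|>0 .
\end{equation}
This class contains the rational quadratic, or inverse multiquadric, kernels $(1+|x-y|^2/l^2)^{-a}$ for all $a>0$. Their spectral densities are multiples of $|\xi|^{a-d/2}K_{a-d/2}(l|\xi|)$, and \eqref{eq:phi} follows from the large-argument expansion of the modified Bessel function, which can be differentiated term by term.

\medskip
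In (S) and (R), unequal correlation lengths are obtained by a linear change of variables.

\section{Effective rank of the posterior}\label{sec:rank}

For a design with $V(X)>0$, define the effective rank
\[
R(X)=\frac{(\sum_j\sigma_j)^2}{\sum_j\sigma_j^2}=\frac{V(X)^2}{\iint C_X(x,y)^2\,d\mu(x)\,d\mu(y)} .
\]
This quantity controls one step of sequential design. An experiment at a point $y$ with $c_X(y)>0$ lowers $V$ by $\int C_X(x,y)^2d\mu(x)/c_X(y)$. If $y$ is drawn from the probability measure $c_X\,d\mu/V(X)$, then
\begin{equation}\label{eq:step}
\mathbb E\,V(X\cup\{y\})=\Big(1-\frac1{R(X)}\Big)V(X),
\end{equation}
and some $y$ does at least as well as this average. The identity is standard \cite{CETW}.

The prior eigenvalues give a first bound on $R$. If $\tau_r\le V(X)/2$, then $\sigma_1+\dots+\sigma_r\ge V(X)/2$, and so $R(X)\le4r$. When $\tau_r\le C\exp(-cr^{1/d})$, this gives $R=O(\log^d(1/V))$ as $V\to0$. By \eqref{eq:step}, accuracy $\varepsilon$ is then reached after $O(\log^{d+1}(1/\varepsilon))$ greedy steps, whereas $O(\log^d(1/\varepsilon))$ eigenfunctions suffice. The loss arises because the bound allows the posterior variance to be spread evenly over all $r$ leading directions. Our main result limits this spreading.

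\begin{theorem}\label{thm:rank}
In each of the settings (S), (M), and (R), there is a constant $A$ such that every design $X$ of size $N\ge0$ with $V(X)>0$ satisfies
\[
R(X)\le A\,(N+1)^{1-1/s}.
\]
In (S) and (R), $A$ depends only on $K$ and $\cX$, and not on $\mu$. In (M), $A$ can be chosen uniformly for $t$ in a compact subset of $(0,1)^d$.
\end{theorem}

The proof is in Appendix~\ref{app:rank}. For the first two settings it rests on a connection with polynomial interpolation, which we describe next.

\subsection{Connection with polynomial interpolation}

Let $\cF$ be the Fock space \cite{Barg} of entire functions $f=\sum f_\alpha z^\alpha$ on $\mathbb C^d$ with $\|f\|^2=\sum\alpha!\,|f_\alpha|^2<\infty$. For real $z$, evaluation at $z$ is represented by $k_z(z')=e^{z\cdot z'}$. Multiplication by $z_i$ is adjoint to $\partial_i$. The kernels (S) and (M) have features $\Phi_x=w(x)k_{z(x)}$, where
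\begin{equation}\label{eq:features}
\begin{aligned}
&\text{(S)}\quad z=x/l,&& w=e^{-|z|^2/2},\\
&\text{(M)}\quad z_i=x_i\sqrt{t_i/(1-t_i^2)},&& w=\textstyle\prod_i(1-t_i^2)^{-1/4}e^{-t_iz_i^2/2}.
\end{aligned}
\end{equation}
We regard the design as a set of points in the coordinates $z$. The range of $P$ is then $\cJ=\{f\in\cF:f|_X=0\}$.

For a set $X$ of exactly $N$ points, let
\[
\delta_i=\min\{k:\dim(\Pi_k|_X)\ge i\}\quad(1\le i\le N),\qquad
h(X)=1+(d-1)\sum_{i=1}^N\frac1{1+\delta_i}.
\]
The $\delta_i$ are the degrees of a graded basis for minimal-degree polynomial interpolation on $X$ \cite{dBR}. For $\zeta\in\R^d$, let
\[
\nu_\zeta=\inf\Big\{\sum_i\|(\partial_i-\zeta_i)f\|^2:\ f\in\cJ,\ \|f\|=1\Big\}\ge0 .
\]

\begin{proposition}\label{prop:defect}
For every finite $X\subset\R^d$ and every $\zeta\in\R^d$, there is an operator $\Delta_\zeta$ on $\cF$ with $0\le\Delta_\zeta\le P$ and $\tr\Delta_\zeta\le h(X)$, such that
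\begin{equation}\label{eq:defect}
\ip{\Delta_\zeta k_z}{k_z}\ge\Big(1-\frac{|z-\zeta|^2}{1+\nu_\zeta}\Big)\|Pk_z\|^2\qquad(z\in\R^d).
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:defect}. The proposition says that about $h(X)$ directions account for most of the posterior variance at every point near $\zeta$. If $X$ is unisolvent for $\Pi_{k-1}$, then $h(X)=D_k-D_{k-1}$, the number of monomials of degree exactly $k$. Any other design of the same size has degrees $\delta_i$ at least as large, and hence a value of $h$ that is no larger. Neither the distances between the points nor the conditioning of the covariance matrix enters $h(X)$.

\section{Convergence of sequential IVAR designs}\label{sec:rates}

Start from any design $X_0$ of size $N_0$ and fix batch sizes $M_k\ge1$. Put $X_{k+1}=X_k\cup Y_k$, where $Y_k$ has size $M_k$, and $N_{k+1}=N_k+M_k$. The best value available at stage $k$ is
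\[
V_k^*=\inf\{V(X_k\cup Y):Y\subset\cX,\ |Y|\le M_k\}.
\]
The infimum need not be attained, and in practice it is only approximated. We call the sequence \emph{$\gamma$-greedy}, where $0<\gamma\le1$, if each batch achieves a fraction $\gamma$ of the best reduction of $\log V$:
\begin{equation}\label{eq:greedy}
V(X_{k+1})\le V(X_k)^{1-\gamma}(V_k^*)^\gamma .
\end{equation}
Exact minimization with $M_k=M$ is the IVAR-$M$ strategy of \cite{GM}, and $M=1$ is ALC.

We also consider a version that needs no global optimization. In \emph{randomly initialized descent}, the points of a batch are drawn one after another as in \eqref{eq:step}, with the variance updated after each draw. The batch is then moved within $\cX$ by any measurable procedure that does not increase $V$.

\begin{theorem}\label{thm:rate}
In each of the settings (S), (M), and (R), every $\gamma$-greedy sequence satisfies
\[
V(X_k)\le V(X_0)\exp\Big(-\frac{\gamma s}{A}\big[(N_k+1)^{1/s}-(N_0+1)^{1/s}\big]\Big),
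\]
where $A$ is the constant of Theorem~\ref{thm:rank}. For randomly initialized descent, $\mathbb E\,V(X_k)$ satisfies the same bound with $\gamma=1$.
\end{theorem}

\begin{proof}
If $V$ reaches zero it stays there. Otherwise, by \eqref{eq:step} and Theorem~\ref{thm:rank}, one draw from any design of size $n-1$ multiplies $V$ by at most $\exp(-n^{1/s-1}/A)$ in conditional expectation. This factor does not depend on the design. Thus $M_k$ draws multiply $V(X_k)$, in expectation, by at most
\[
\exp\Big(-\frac1A\sum_{n=N_k+1}^{N_{k+1}}n^{1/s-1}\Big)\le\exp\Big(-\frac sA\big[(N_{k+1}+1)^{1/s}-(N_k+1)^{1/s}\big]\Big).
\]
Descent can only improve the outcome, and $V_k^*$ is at most its expectation. Both claims follow by multiplying over the stages, using \eqref{eq:greedy} for the first.
\end{proof}

In (S) and (R) the constant is the same for all $\mu$. The theorem therefore needs no regularity of the boundary, and it applies to empirical measures. For example, take the kernel matrix of any $n$ data points in a fixed bounded subset of $\R^d$, $d\ge2$. The draws in the proof are data points, so greedy selection of $N$ columns leaves a relative trace error of at most $C\exp(-cN^{1/d})$, with constants independent of $n$ and of the data.

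\section{Comparisons with spectral approximation}\label{sec:compare}

The tail $\tau_n$ is the expected squared error of the exact projection of the prior process onto its first $n$ eigenfunctions. It is also a lower bound on the Bayes risk of any method based on $n$ fixed linear measurements. This includes pseudospectral approximation on any quadrature rule with $n$ nodes, and GP regression on the fully optimized $n$-point design. We call $\mu$ \emph{nondegenerate} if it dominates a positive multiple of Lebesgue measure on some ball of $\R^d$.

\subsection{Optimal order for arbitrary batch sizes}

In setting (M), and in setting (R) with nondegenerate $\mu$, Appendix~\ref{app:batch} gives the elementary bound
\begin{equation}\label{eq:lower}
\tau_n\ge\exp(-Cn^{1/d})\qquad(n\ge1).
\end{equation}
Together with Theorem~\ref{thm:rate}, this yields the following.

\begin{corollary}\label{cor:optimal}
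Assume (M), or (R) with nondegenerate $\mu$. There is a constant $C$, depending only on $K$, $\cX$, $\mu$, $\gamma$, and $N_0$, such that every $\gamma$-greedy sequence satisfies
\[
V(X_k)\le\tau_n\qquad\text{whenever } n\ge1\text{ and }N_k\ge Cn .
\]
\end{corollary}

For the Mehler kernel, $Cn$ greedily chosen function values are thus as informative, in Bayes risk, as the $n$ leading exact Hermite coefficients. The comparison also shows that Theorem~\ref{thm:rank} is sharp in these settings. If $R(X)=o(N^{1-1/d})$ held uniformly over designs, the proof of Theorem~\ref{thm:rate} would produce designs violating \eqref{eq:tail} and \eqref{eq:lower}.

\subsection{Optimal constant for larger batches}

The eigenvalues of the squared exponential kernel on a bounded domain decay slightly faster. The relevant scale is
\[
\Lambda(N)=\tfrac1d\,(d!\,N)^{1/d}\log N ,
\]
so Theorem~\ref{thm:rate} falls short of the spectral bound by a factor $\log N$ in the exponent. The constant in Proposition~\ref{prop:defect} is precise enough to close this gap with batches that may be a vanishing fraction of the design.

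\begin{theorem}\label{thm:batch}
Let $K$ be the squared exponential kernel, let $\cX\subset\R^d$ be bounded with $d\ge2$, and let $\mu$ be nondegenerate. If $M_k/N_k^{1-1/d}\to\infty$, then every $\gamma$-greedy sequence satisfies
\[
\exp\big(-(1+o(1))\Lambda(N_k)\big)\le\tau_{N_k}\le V(X_k)\le\exp\big(-(\gamma-o(1))\Lambda(N_k)\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:batch}. For $\gamma=1$ we obtain $\log V(X_k)\sim\log\tau_{N_k}$. At this level of precision, sequential design loses nothing against simultaneous optimization or exact projection.

\subsection{Adaptation of the kernel}

The numerical comparisons in \cite{GM} alternate IVAR design with estimation of the Mehler parameters $t$, and that paper calls for a rigorous study of such loops. Since $X_0$ is arbitrary in Theorem~\ref{thm:rate}, experiments made under earlier parameter values do not slow the guaranteed rate.

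\begin{corollary}\label{cor:loop}
In setting (M), let $t$ be estimated by any rule with values in $[t_-,t_+]^d\subset(0,1)^d$. Suppose that, of $N\ge1$ experiments, at least the last $\eta N$ were chosen in $\gamma$-greedy batches with the current value of $t$. Then the posterior mean for this value satisfies, for every continuous $f=\sum f_\alpha H_\alpha\in L^2_\mu$,
\[
\|f-m\|_{L^2_\mu}^2\le C\Big(\sum_\alpha t_-^{-|\alpha|}f_\alpha^2\Big)\exp(-c\gamma\eta N^{1/d}),
\]
where $c$ and $C$ depend only on $d$, $t_-$, and $t_+$.
\end{corollary}

\begin{proof}
Take as $X_0$ the design preceding these batches. Then $V(X_0)\le(1-t_+)^{-d}$ and $(N+1)^{1/d}-(N_0+1)^{1/d}\ge\eta N^{1/d}/2d$. Apply Theorem~\ref{thm:rate} and \eqref{eq:power}, with $\|f\|_K^2=\sum t^{-\alpha}f_\alpha^2$.
\end{proof}

If $t$ is updated each time the design has grown by a fixed factor, the hypothesis holds just before every update. The weighted sum is finite for all the test functions in the adaptive comparisons of \cite{GM}, since they are finite sums of polynomials multiplied by sinusoids.

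\section{Conclusion}

For the kernels considered here, conditioning on any $N$ exact function values leaves a posterior whose effective rank is at most of the order of one layer of an $N$-term polynomial expansion. This property gives exponential convergence of sequential IVAR design with exponent $1/d$, or $1/s$ on the lower-dimensional domains of setting (S). The order is optimal in the cases covered by Corollary~\ref{cor:optimal}.

Several questions remain. We have not determined whether single-point greedy design for the squared exponential kernel attains the factor $\log N$ of Theorem~\ref{thm:batch}. Our constants depend on the dimension and the kernel, and we have not optimized $A$. Corollary~\ref{cor:loop} does not cover re-estimation after every small batch. Finally, the proofs use exact observations. These kernels are severely ill conditioned and are usually implemented with a nugget \cite{KO}, under which the ideal structure is lost. It would be useful to know for how long the noise-free rates persist in that case.

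\appendix

\section{Proof of Proposition~\ref{prop:defect}}\label{app:defect}

The map $(Uf)(z)=f(z+\zeta)e^{-\zeta\cdot z-|\zeta|^2/2}$ is unitary on $\cF$. It sends $k_z$ to a multiple of $k_{z-\zeta}$ and satisfies $\partial_iU=U(\partial_i-\zeta_i)$. The degrees $\delta_i$ are unchanged by translation of $X$. We may therefore assume that $\zeta=0$.

Write $\cE(f)=\sum_i\|\partial_if\|^2=\sum_\alpha|\alpha|\,\alpha!\,|f_\alpha|^2$. For polynomials $f,g_1,\dots,g_d$, the commutation relations between $\partial_j$ and $z_i$ give
\begin{align}
\sum_i\|z_if\|^2&=d\|f\|^2+\cE(f),\label{eq:column}\\
\Big\|\sum_iz_ig_i\Big\|^2&=\sum_i\|g_i\|^2+\sum_{i,j}\ip{\partial_jg_i}{\partial_ig_j}\le\sum_i\big(\|g_i\|^2+\cE(g_i)\big).\label{eq:row}
\end{align}
The inequality is Cauchy--Schwarz. It is the Fock space form of the row contractivity of the $d$-shift \cite{Arv}.

\emph{Construction.} Fix $k\ge N$ and let $\cJ_k=\cJ\cap\Pi_k$, with orthogonal projection $P_k$. Polynomials of degree $k$ interpolate arbitrary data on $X$, so $\dim\cJ_k=D_k-N$. Choose an orthonormal basis $(f_j)$ of $\cJ_k$ that diagonalizes the form $\cE$, with eigenvalues $e_1\le e_2\le\cdots$. Each $e_j$ is at least $\nu_0$. Define
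\[
\psi_{ij}=\frac{z_if_j}{\sqrt{1+e_j}}\in\cJ_{k+1},\qquad
\Delta^{(k)}=P_{k+1}-\sum_{i,j}\psi_{ij}\otimes\psi_{ij},
\]
where $(\psi\otimes\psi)u=\ip u\psi\psi$. Applying \eqref{eq:row} to $g_i=\sum_ja_{ij}f_j/\sqrt{1+e_j}$ shows that $\|\sum a_{ij}\psi_{ij}\|^2\le\sum|a_{ij}|^2$. Hence $0\le\Delta^{(k)}\le P_{k+1}\le P$. Since $\sum_j|f_j(z)|^2\le\|Pk_z\|^2$, we also have
\begin{equation}\label{eq:finite}
\ip{\Delta^{(k)}k_z}{k_z}=\|P_{k+1}k_z\|^2-|z|^2\sum_j\frac{|f_j(z)|^2}{1+e_j}\ge\|P_{k+1}k_z\|^2-\frac{|z|^2}{1+\nu_0}\|Pk_z\|^2 .
\end{equation}

\emph{Trace.} Let $\kappa(u)=(u+d)/(u+1)$, which is nonincreasing on $[0,\infty)$. By \eqref{eq:column},
\[
\tr\Delta^{(k)}=D_{k+1}-N-\sum_j\kappa(e_j).
\]
List the degrees of the $D_k$ monomials in $\Pi_k$, and delete from this list the $N$ entries $\delta_1,\dots,\delta_N$. This is possible because the number of $\delta_i$ equal to $n$ is $\dim\Pi_n|_X-\dim\Pi_{n-1}|_X\le D_n-D_{n-1}$. Call the remaining entries $n_1\le n_2\le\cdots$. For each $n\le k$, exactly $D_n-\dim\Pi_n|_X=\dim(\cJ\cap\Pi_n)$ of them are at most $n$. On $\cJ\cap\Pi_n$ we have $\cE(f)\le n\|f\|^2$, so the min--max principle gives $e_j\le n_j$ for every $j$.

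The number of monomials of degree $n+1$ is $\kappa(n)$ times the number of degree $n$. Therefore $\sum_{|\alpha|\le k}\kappa(|\alpha|)=D_{k+1}-1$, and
\[
\sum_j\kappa(e_j)\ge\sum_j\kappa(n_j)=D_{k+1}-1-\sum_{i=1}^N\kappa(\delta_i).
\]
It follows that $\tr\Delta^{(k)}\le1+\sum_i(\kappa(\delta_i)-1)=h(X)$, for all $k\ge N$.

\emph{Limit.} The polynomials in $\cJ$ are dense in $\cJ$. Indeed, the Taylor polynomials of $f\in\cJ$ converge to $f$, their values on $X$ tend to zero, and these values can be removed using fixed Lagrange polynomials. Thus $P_k\to P$ strongly. Let $\Delta_0$ be a subsequential limit of $\Delta^{(k)}$ in the weak operator topology. Then $0\le\Delta_0\le P$, Fatou's lemma gives $\tr\Delta_0\le h(X)$, and \eqref{eq:finite} gives \eqref{eq:defect}. \qed

\section{Proof of Theorem~\ref{thm:rank}}\label{app:rank}

Write $V=V(X)$ and $T=\int P\Phi_x\otimes P\Phi_x\,d\mu(x)$. The nonzero eigenvalues of $T$ are the nonzero $\sigma_j$. For a trace-class operator $G\ge0$, Cauchy--Schwarz gives $(\tr TG)^2\le\tr(T^2)\,\|G\|\tr G$. Consequently, for $\theta>0$,
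\begin{equation}\label{eq:cert}
\int\ip{GP\Phi_x}{P\Phi_x}\,d\mu(x)\ge\theta V\quad\Longrightarrow\quad R(X)\le\theta^{-2}\|G\|\tr G .
\end{equation}
In each setting we find a suitable $G$.

\subsection{Squared exponential kernel}

By \eqref{eq:growth}, $i\le C_0(1+\delta_i)^s$. Since $s>1$,
\begin{equation}\label{eq:h}
h(X)\le1+(d-1)\sum_{i=1}^N(C_0/i)^{1/s}\le C(N+1)^{1-1/s}.
\end{equation}
In the coordinates $z$, cover $\cX$ by $B$ balls of radius $2^{-1/2}$. One of them, with center $\zeta$, carries at least $V/B$ of the measure $c_X\,d\mu$. By \eqref{eq:defect}, the hypothesis of \eqref{eq:cert} holds with $G=\Delta_\zeta$ and $\theta=1/(2B)$. Thus $R(X)\le4B^2h(X)$.

\subsection{Mehler kernel}

The bound $h(X)\le C(N+1)^{1-1/d}$ follows as in \eqref{eq:h} when $d\ge2$, and $h(X)=1$ when $d=1$. The domain is now unbounded, and the region carrying the posterior variance grows as $V$ decreases. We show that the balls on which \eqref{eq:defect} is useful grow at the same rate.

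Put $L=-\log V$, $\beta_i=-\log t_i$, and
\[
q(z)=\sum_i\frac{(1-t_i)^2}{2t_i}z_i^2,\qquad \vartheta=\max_i\frac{\beta_i}{\sinh\beta_i}<1 .
\]
A direct computation shows that $K(x,x)\,d\mu(x)$ is a constant multiple of $e^{-q(z)}dz$. We claim that if $L>0$, then
\begin{equation}\label{eq:mehler}
\sqrt L\le\sqrt{\vartheta\,q(\zeta)}+C\sqrt{1+\nu_\zeta}\qquad(\zeta\in\R^d).
\end{equation}

Let $f\in\cJ$ have unit norm, and suppose that $E=\sum_i\|(\partial_i-\zeta_i)f\|^2$ is finite. The function $u(x)=w(x)f(z(x))$ has unit norm in the complexified RKHS and vanishes on $X$. Write $u=\sum a_\alpha t^{\alpha/2}H_\alpha$ with $\sum|a_\alpha|^2=1$. By \eqref{eq:power} and Jensen's inequality,
\[
V\ge\|u\|_{L^2_\mu}^2=\sum_\alpha t^\alpha|a_\alpha|^2\ge\exp\Big(-\sum_i\beta_i\sum_\alpha\alpha_i|a_\alpha|^2\Big).
\]
Since $H_n'=\sqrt n\,H_{n-1}$, differentiating $u$ and using \eqref{eq:features} gives
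\[
\sum_\alpha\alpha_i|a_\alpha|^2=\frac1{t_i}\Big\|\frac{\partial u}{\partial x_i}\Big\|_K^2=\frac{\|(\partial_i-t_iz_i)f\|^2}{1-t_i^2}.
\]
Now $\partial_i-t_iz_i=(1-t_i)\zeta_i+(\partial_i-\zeta_i)-t_i(z_i-\zeta_i)$, and $\|(z_i-\zeta_i)f\|^2=1+\|(\partial_i-\zeta_i)f\|^2$. The triangle inequality yields
\[
\sqrt L\le\Big(\sum_i\frac{\beta_i(1-t_i)^2}{1-t_i^2}\zeta_i^2\Big)^{1/2}+C\sqrt{1+E}.
\]
Because $1-t_i^2=2t_i\sinh\beta_i$, the sum is at most $\vartheta q(\zeta)$. Taking the infimum over $f$ proves \eqref{eq:mehler}.

Fix $a>1$ with $a\vartheta<1$. By the Gaussian tail bound, there is $L_0\ge1$ such that
\[
\int_{q(z(x))>a\ell}K(x,x)\,d\mu(x)\le\tfrac12e^{-\ell}\qquad\text{for all }\ell\ge L_0 .
\]
Take $\ell=\max(L,L_0)$. Since $c_X(x)\le K(x,x)$ and $e^{-\ell}\le V$, the ellipsoid $\{q\le a\ell\}$ carries at least $V/2$ of $c_X\,d\mu$. For every $\zeta$ in this ellipsoid, $1+\nu_\zeta\ge c\ell$. This follows from \eqref{eq:mehler} if $\ell=L$, and from $\nu_\zeta\ge0$ if $\ell=L_0$.

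Cover the ellipsoid by balls of radius $(c\ell/2)^{1/2}$ with centers in it. By scaling, their number $B$ does not depend on $\ell$. One ball, with center $\zeta$, carries at least $V/(2B)$. Then \eqref{eq:defect} and \eqref{eq:cert} give $R(X)\le16B^2h(X)$. All the constants can be chosen uniformly for $t$ in a compact set.

\subsection{Rational quadratic and related kernels}

Use the features $\Phi_x(\xi)=\sqrt{\rho(\xi)}\,e^{i\xi\cdot x}$ in $L^2(\R^d)$. Let $g_0(\omega)$ be the standard Gaussian density, and let $g_j(\omega)=\omega_jg_0(\omega)$ for $1\le j\le d$. Define
\[
(B_jv)(\xi)=\int g_j(\xi-\eta)\sqrt{\rho(\xi)/\rho(\eta)}\;v(\eta)\,d\eta\qquad(0\le j\le d).
\]
Then $B_j\Phi_x=\chi_j(x)\Phi_x$, where $\chi_0(x)=e^{-x\cdot x/2}$ and $\chi_j(x)=-ix_j\chi_0(x)$ for $j\ge1$. These operators do not depend on the design.

\begin{lemma}\label{lem:mult}
The operators $B_j$ are bounded and have the following properties.
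\begin{enumerate}
\item[(a)] $|\tr Q(B_jB_j^*-B_j^*B_j)|\le C(N+1)^{1-1/d}$ for every orthogonal projection $Q$ of rank at most $N$.
\item[(b)] There are $\theta>0$ and a finite-rank operator $F\ge0$ such that $\sum_j\|(B_j-\chi_j(y))v\|^2+\ip{Fv}v\ge\theta\|v\|^2$ for all $v$ and all $y\in\cX$.
\end{enumerate}
\end{lemma}

We first deduce the theorem. The range of $Q$ is spanned by eigenvectors of $B_j$, so $PB_jQ=0$. Put $E_j=QB_jP$. In the Hilbert--Schmidt norm,
\[
\|E_j\|_{\rm HS}^2=\|QB_j\|_{\rm HS}^2-\|QB_jQ\|_{\rm HS}^2=\|QB_j\|_{\rm HS}^2-\|B_jQ\|_{\rm HS}^2=\tr Q(B_jB_j^*-B_j^*B_j).
\]
Thus $G=F+\sum_jE_j^*E_j$ satisfies $\|G\|\le C$ and, by (a), $\tr G\le C(N+1)^{1-1/d}$. For $v=P\Phi_y$ we have $PB_jv=PB_j\Phi_y=\chi_j(y)v$, and so $(B_j-\chi_j(y))v=E_jv$. By (b), $\ip{Gv}v\ge\theta c_X(y)$ for all $y\in\cX$. Now \eqref{eq:cert} completes the proof of Theorem~\ref{thm:rank}.

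\begin{proof}[Proof of Lemma~\ref{lem:mult}]
We use the standard SG calculus of pseudodifferential operators \cite[Chapters 1 and 3]{NR}, acting in the variable $\xi$ with dual variable $x$. Let $S^{p,q}$ consist of the symbols with $|\partial_\xi^\alpha\partial_x^\beta b|\le C_{\alpha\beta}\jb\xi^{p-|\alpha|}\jb x^{q-|\beta|}$, and let $S^{p,-\infty}=\bigcap_qS^{p,q}$. Operators with symbols in $S^{0,0}$ are bounded on $L^2$, and those with symbols in $S^{p,q}$, $p,q<0$, are compact. Orders add under composition. The symbol of a product or adjoint is the product or conjugate of the symbols, up to a remainder that is one order lower in both indices.

Let $B_j^0$ be the operator with kernel $g_j(\xi-\eta)e^{\varphi(\eta)-\varphi(\xi)}$. Its symbol is
\[
b_j(\xi,x)=\int g_j(\omega)\,e^{\varphi(\xi-\omega)-\varphi(\xi)}\,e^{-i\omega\cdot x}\,d\omega .
\]
By \eqref{eq:phi}, $\varphi$ is Lipschitz. Taylor's formula and the inequality $\jb{\xi-\omega}^{-1}\le\sqrt2\jb\omega/\jb\xi$ give
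\[
\varphi(\xi-\omega)-\varphi(\xi)=-\omega\cdot\nabla\varphi(\xi)+r(\xi,\omega),\qquad
|\partial_\xi^\alpha\partial_\omega^\beta r|\le C_{\alpha\beta}\jb\xi^{-1-|\alpha|}\jb\omega^{|\alpha|+3}.
\]
The Gaussian factor in $g_j$ absorbs all exponential and polynomial growth in $\omega$. Differentiation under the integral and integration by parts therefore show that
\begin{equation}\label{eq:symbol}
b_j\in S^{0,-\infty},\qquad b_j(\xi,x)-\chi_j(x-i\nabla\varphi(\xi))\in S^{-1,-\infty}.
\end{equation}

Next, $B_j=(1+u_1)B_j^0(1+u_2)$, where $u_1=\sqrt\rho\,e^\varphi-1$ and $u_2=e^{-\varphi}/\sqrt\rho-1$ are compactly supported $L^2$ functions. The kernel of $B_j^0$ becomes a Schwartz function when either variable is smoothly cut off to a compact set. Expand this Schwartz kernel in products of Hermite functions. The coefficients are summable, and the Hermite functions are uniformly bounded in both $L^2$ and $L^\infty$. Hence $u_1B_j^0$, $B_j^0u_2$, and $u_1B_j^0u_2$ are of trace class. So $B_j-B_j^0$ is of trace class, and $B_j$ is bounded.

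(a) It suffices to treat $W=B_j^0B_j^{0*}-B_j^{0*}B_j^0$, whose symbol lies in $S^{-1,-\infty}$. With $D=-i\nabla_\xi$, we can write $W=\jb\xi^{-1}\jb D^{-d-1}W'$ with $W'$ bounded. The Birman--Solomyak bound \cite[Theorem 4.5]{Simon} states that the trace norm of $u(\xi)v(D)$ is at most $C\|u\|_{2;1}\|v\|_{2;1}$, where $\|\cdot\|_{2;1}$ is the sum of the $L^2$ norms over the unit lattice cubes. For $\varrho\ge1$ and $d\ge2$, the trace norm of $1_{|\xi|\le\varrho}W$ is thus at most $C\varrho^{d-1}$. The operator norm of $1_{|\xi|>\varrho}W$ is at most $C/\varrho$. Hence $|\tr QW|\le C(\varrho^{d-1}+N/\varrho)$. Take $\varrho=(N+1)^{1/d}$.

(b) Fix $y$ in the closure of $\cX$, and let $Z_y=\sum_j(B_j-\chi_j(y))^*(B_j-\chi_j(y))$. By \eqref{eq:symbol}, $Z_y$ differs by a compact operator from the operator with symbol
\[
p_y(\xi,x)=\sum_j\big|\chi_j(x-i\nabla\varphi(\xi))-\chi_j(y)\big|^2\in S^{0,0}.
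\]
As $|x|\to\infty$, each $\chi_j(x-i\nabla\varphi(\xi))$ tends to zero uniformly in $\xi$, while $\chi_0(y)>0$. For bounded $x$ and large $\xi$, the point $x-i\nabla\varphi(\xi)$ stays in a compact subset of $\mathbb C^d\setminus\R^d$, by \eqref{eq:phi}. The map $(\chi_0,\dots,\chi_d)$ is injective on $\mathbb C^d$. It follows that $p_y\ge4\theta_y>0$ outside a compact set.

Outside a larger compact set we can then write $p_y-3\theta_y=r_y^2$, with a real symbol $r_y\in S^{0,0}$. Hence $Z_y-3\theta_y-\Op(r_y)^*\Op(r_y)$ is compact. So $Z_y+F_y\ge2\theta_y$ for some finite-rank $F_y\ge0$. Since $Z_y$ is norm-continuous in $y$, we have $Z_{y'}+F_y\ge\theta_y$ for $y'$ near $y$. Choose a finite subcover of the closure of $\cX$. The sum of the corresponding $F_y$ and the least of the $\theta_y$ satisfy (b).
\end{proof}

\section{Spectral lower bounds and proof of Theorem~\ref{thm:batch}}\label{app:batch}

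We use two classical Remez-type inequalities. On a fixed cube, and for $k\ge1$, the sum of the squared moduli of the coefficients of a polynomial in $\Pi_k$ is at most $C^k$ times its squared $L^2$ norm. The same holds for trigonometric polynomials with frequencies in $\{0,\dots,k\}^d$. Both follow from their univariate versions by taking tensor products of Gram matrices.

\subsection{Derivation of (\ref{eq:lower})}

Let $k=\lfloor n^{1/d}\rfloor$, so that $(k+1)^d>n$ and $\tau_n\ge\lambda_{(k+1)^d}$. In (M) this eigenvalue is at least $(t_1\cdots t_d)^k$. In (R), consider the functions
\[
u(x)=e^{-|x|^2/2}\sum_{\alpha\in\{0,\dots,k\}^d}a_\alpha e^{i\alpha\cdot x}.
\]
Since $1/\rho\le Ce^{C|\xi|}$, nondegeneracy of $\mu$ gives
\[
\|u\|_K^2=\int\Big|\sum a_\alpha g_0(\xi-\alpha)\Big|^2\frac{d\xi}{\rho(\xi)}\le C^k\sum|a_\alpha|^2\le C^{2k}\|u\|^2_{L^2_\mu}.
\]
The max--min principle gives $\lambda_{(k+1)^d}\ge C^{-2k}$.

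\subsection{Proof of Theorem~\ref{thm:batch}}

For $f\in\cF$, write $\|f\|_\mu^2=\int|w(x)f(z(x))|^2d\mu(x)$. Nondegeneracy gives
\begin{equation}\label{eq:coef}
\sum_\alpha|p_\alpha|^2\le C^k\|p\|_\mu^2\qquad(p\in\Pi_k,\ k\ge1).
\end{equation}
Thus $\|p\|^2\le k!\,C^k\|p\|_\mu^2$, and so $\lambda_{D_k}\ge C^{-k}/k!$. The least $k$ with $D_k>N$ is asymptotic to $(d!N)^{1/d}$. This proves the first inequality of the theorem, and the second is \eqref{eq:tail}. We prove the third in three steps. Put $L(X)=-\log V(X)$.

\emph{Step 1: small variance forces large $\nu_0$.} Let $f\in\cJ$ have unit norm, and let $k\ge2\cE(f)$ be a positive integer. By Markov's inequality, $\sum_{|\alpha|\le k}\alpha!|f_\alpha|^2\ge\frac12$. Let $p$ be the Taylor polynomial of $f$ of degree $2k$. By \eqref{eq:coef}, $\|p\|_\mu^2\ge C^{-k}/k!$. On the bounded domain,
\[
|f(z)-p(z)|^2\le\sum_{j>2k}\frac{|z|^{2j}}{j!}\le\frac{C^k}{(2k)!}.
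\]
For $k$ above a fixed threshold this remainder is negligible, so $V(X)\ge\|f\|_\mu^2\ge C^{-k}/k!$. Hence $L(X)\le k\log k+Ck$ for every integer $k>2\nu_0$ above that threshold. It follows that
\begin{equation}\label{eq:nu}
\nu_0\ge\frac{L(X)}{3\log L(X)}\qquad\text{whenever $L(X)$ is sufficiently large.}
\end{equation}

\emph{Step 2: one layer of experiments.} Let $h_n=d\,(d!)^{-1/d}n^{1-1/d}$. From $i\le D_{\delta_i}\le(\delta_i+d)^d/d!$ we get $h(X)\le(1+o(1))h_n$, uniformly over designs of size $n$. Fix $\varepsilon\in(0,1)$, and let $n$ be so large that $h(X)\le(1+\varepsilon)h_n$.

Let $S$ be the spectral projection of $\Delta_0$ for the eigenvalues exceeding $1/(1+\varepsilon)$. Its rank $r$ is at most $(1+\varepsilon)^2h_n$, and $P-S\le\frac{1+\varepsilon}\varepsilon(P-\Delta_0)$. With $T$ as in Appendix~\ref{app:rank}, \eqref{eq:defect} gives
\begin{equation}\label{eq:posttail}
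\sum_{j>r}\sigma_j\le\tr T(P-S)\le\frac{C_\varepsilon}{1+\nu_0}V(X).
\end{equation}

We convert this into a bound for point evaluations by volume sampling, following \cite{GS}. Let $b=b(n)=\lceil(1+\varepsilon)^3h_n\rceil$. Draw $Y=(y_1,\dots,y_b)$ with density proportional to $\det C_X(Y,Y)$ with respect to $\mu^b$. By Fredholm's formula, the normalizing constant is $b!\,\mathsf e_b$, where $\mathsf e_b$ is the $b$th elementary symmetric function of the $\sigma_j$. It is positive because $\sigma_j\ge\lambda_{j+n}>0$. Since $c_{X\cup Y}(x)$ is the ratio of the determinants for $(Y,x)$ and for $Y$,
\[
\mathbb E\,V(X\cup Y)=(b+1)\frac{\mathsf e_{b+1}}{\mathsf e_b}\le\frac{b+1}{b+1-r}\sum_{j>r}\sigma_j .
\]
The inequality holds because every set of $b+1$ indices contains at least $b+1-r$ indices greater than $r$. The last prefactor is at most $(1+\varepsilon)/\varepsilon$. By \eqref{eq:posttail}, some $Y$ of size $b(n)$ therefore satisfies
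\begin{equation}\label{eq:layer}
L(X\cup Y)-L(X)\ge\log(1+\nu_0)-C_\varepsilon .
\end{equation}

\emph{Step 3: filling a batch with layers.} By Theorem~\ref{thm:rate} with $s=d$, there is $c_0>0$ such that $L(X_k)\ge c_0N_k^{1/d}$ for all large $k$. Call a design of size $n$ \emph{good} if $L(X)\ge c_0n^{1/d}$. For good designs, \eqref{eq:nu} shows that the right side of \eqref{eq:layer} is at least $(1-o(1))d^{-1}\log n$. On the other hand,
\[
(n+b(n))^{1/d}-n^{1/d}=O(1),\qquad \Lambda(n+b(n))-\Lambda(n)=\big((1+\varepsilon)^3+o(1)\big)d^{-1}\log n .
\]
For large $n$, adding the layer of Step 2 to a good design thus gives another good design. It also increases $L$ by at least $(1+\varepsilon)^{-4}$ times the increase of $\Lambda$.

Starting from $X_k$, add such layers for as long as the total size does not exceed $N_{k+1}$. The unused part of the batch accounts for at most $O(\log N_{k+1})$ of $\Lambda(N_{k+1})-\Lambda(N_k)$. This is a vanishing fraction, because the hypothesis on $M_k$ implies $N_{k+1}^{1/d}-N_k^{1/d}\to\infty$. Hence, for all large $k$,
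\[
-\log V_k^*-L(X_k)\ge(1+\varepsilon)^{-5}\big(\Lambda(N_{k+1})-\Lambda(N_k)\big).
\]
By \eqref{eq:greedy}, $L(X_{k+1})-L(X_k)$ is at least $\gamma$ times the left side. Summing over $k$ gives $\liminf_k L(X_k)/\Lambda(N_k)\ge\gamma(1+\varepsilon)^{-5}$. Let $\varepsilon\to0$. \qed

\end{document}
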